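# Hiding the Signal from the Loss: Lower Bounds for DORO-Type Algorithms on a Bounded Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

DORO (Zhai et al., 2021) protects distributionally robust optimization (DRO) from an $\epsilon$ fraction of outliers by discarding the highest losses. The global minimizer of its objective has a dimension-free guarantee, while its algorithm weights fresh samples by their current losses. In this work we ask whether a better weighting rule can attain that guarantee on the unit ball of $\mathbb R^d$. In two formal models the answer is no, already for least squares with Gaussian covariates. We construct outliers that make the loss distribution exactly that of pure noise at all but an exponentially small fraction of the parameters. For algorithms that learn the loss distribution and all loss-weighted mean gradients at $Q\ge 25d^2$ adaptively chosen points of the ball, the minimax excess DRO risk has order $\min\{1,\epsilon^2(1+d/\log Q)\}$. For projected SGD without momentum on fresh mini-batches, if $\epsilon\gtrsim d^{-1/4}\sqrt{\log d}$ and the initialization is nearly orthogonal to the truth, then every loss-based weighting keeps constant excess risk for $\exp(\Omega(\epsilon^2\sqrt d))$ samples. This holds even if the weights are chosen knowing the truth. We also show that the query lower bound fails when parameters of polynomially large norm may be queried.

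## 1 Introduction

DRO handles subpopulation shift by putting more weight on samples with high loss, which makes it sensitive to outliers. Zhai et al. (2021) proposed DORO, which removes the highest losses before evaluating the DRO risk. If the loss has a bounded $p$-th moment, the minimizer of the DORO risk has excess risk $O(\epsilon^{1-1/p})$ for CVaR and $O(\epsilon^{1/2-1/p})$ for $\chi^2$-DRO (their Theorem 5). These rates are optimal (their Theorem 6) and do not depend on the dimension.

The room for improvement is therefore in the algorithm. Their Algorithm 1 draws a batch, computes the losses, and takes a gradient step with weights determined by those losses. It has no guarantee of finding the minimizer. One could try to repair it with a different trimming level, larger batches, smooth or signed weights, annealing, restarts, or a weighting function learned on clean validation data.

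We show that on a bounded domain none of these repairs is enough. A few outliers can cancel all information about the true parameter, at every level of the loss simultaneously. In our example the clean data follow the standard Gaussian linear model, for which efficient robust algorithms that inspect the covariates are known.

**Contributions.**

- In Section 3 we construct outliers under which, on a slab covering almost the whole ball, the loss distribution and all loss-weighted mean gradients equal those of a model with labels independent of the inputs.
- In Section 4.1 we determine, up to constants, the trade-off between the excess risk and the number of loss-based queries in the unit ball. Under the moment assumption of DORO, the lower bound of Zhai et al. holds for these algorithms with $\epsilon$ replaced by $\min\{1,\epsilon\sqrt{d/\log Q}\}$.
- In Section 4.2 we prove a lower bound for loss-reweighted projected SGD with fresh batches of any size.

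**Related Work.** The closest result is by Li et al. (2025), who examine the DORO iteration on mean estimation and argue that it should be treated as a heuristic. Hawkins and Olive (2002) showed that practical resampling algorithms for trimmed regression lack the guarantees of the global optimum. Attacks that evade loss-based filtering have been demonstrated experimentally (Diakonikolas et al., 2019b; Koh et al., 2022). These results concern particular procedures, while ours cover all weighting rules in the two models of Section 2.2. Yohai and Zamar (1993) studied the bias of estimators that minimize a functional of the residual distribution, without regard to the cost of finding them.

On the positive side, iterative trimming works when only labels are corrupted (Bhatia et al., 2015; Shen and Sanghavi, 2019; Awasthi et al., 2022), and Haddock et al. (2026) study when loss filtering protects SGD. For corrupted covariates, Pensia et al. (2020) and Awasthi et al. (2022) first filter the covariates. Diakonikolas et al. (2019c) obtain parameter error $O(\epsilon\log(1/\epsilon))$ in our model in polynomial time.

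Hiding a random direction is standard in statistical query lower bounds (Diakonikolas et al., 2017) and in optimization with erroneous oracles (Singer and Vondrák, 2015; Risteski and Li, 2016). In the latter, the adversary may perturb function values freely. Ours must produce the perturbation with actual regression samples, and must match an entire distribution at each parameter. It uses the classical fact that projections in a restricted set of directions need not determine a heavy-tailed law (Gilbert, 1955).

## 2 Background

Throughout, $|\cdot|$ is the Euclidean norm, $\Theta$ is the unit ball of $\mathbb R^d$, and $G\sim N(0,1)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 DRO with Outliers

The training distribution is $P_{\rm train}=(1-\epsilon)P+\epsilon\tilde P$, where $P$ is clean and $\tilde P$ is arbitrary. For a non-negative random variable $U$, let

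$$\mathcal R[U]=\inf_{\eta\in\mathbb R}\big\{c_*\,\mathbb E[(U-\eta)_+^{\beta_*}]^{1/\beta_*}+\eta\big\}.$$

Here $(\beta_*,c_*)=(1,1/\alpha)$ for CVaR and $(2,\sqrt{1+2\rho})$ for $\chi^2$-DRO. The latter equals the supremum of $\mathbb E[hU]$ over densities $h$ with $\frac12\mathbb E(h-1)^2\le\rho$ (Duchi and Namkoong, 2021). Both functionals are monotone, positively homogeneous, and at least $\mathbb EU$. The excess risk is

$$\mathcal E(\theta)=\mathcal R[\ell(\theta;Z)]-\inf_{\theta'\in\Theta}\mathcal R[\ell(\theta';Z)],\qquad Z\sim P.$$

We use the squared loss $\ell(\theta;X,Y)=r_\theta^2$, with residual $r_\theta=Y-\langle\theta,X\rangle$. In the Gaussian model $P_{\theta^*}$, we have $\theta^*\in\Theta$, $X\sim N(0,I_d)$, and $Y=\langle\theta^*,X\rangle+G$ with $G$ independent of $X$. By homogeneity,

$$\mathcal E(\theta)=\gamma\,|\theta-\theta^*|^2,\qquad \gamma:=\mathcal R[G^2]\ge1. \tag{1}$$

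Every moment of the loss is bounded on $\Theta$ independently of $d$, so the guarantee for the DORO minimizer applies.

### 2.2 Loss-Based Algorithms

**The loss oracle.** A query at $\theta$ returns the law of $r_\theta$ under $P_{\rm train}$ and the function $\tau\mapsto\mathbb E[X\mid r_\theta=\tau]$, where it exists. A *$(Q,R)$-algorithm* is any randomized algorithm that makes at most $Q$ adaptive queries with $|\theta|\le R$ and outputs a point of $\mathbb R^d$. It knows $\epsilon$, and its memory and computation are unlimited.

Since $\nabla\ell=-2r_\theta X$, one answer determines the DORO risk at $\theta$ for all hyperparameters. It also determines the expected update of every rule that weights the gradients in a batch by a function of the losses in that batch. Any optimizer may be run on these expected updates.

**Loss-reweighted SGD.** Start from $\theta_0\in\Theta$. At step $k$, draw a non-empty batch of fresh samples $(X_{k,i},Y_{k,i})$ from $P_{\rm train}$, and set

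$$\theta_{k+1}=\lambda_k\Big(\mu_k\theta_k+\sum_i\omega_{k,i}X_{k,i}\Big). \tag{2}$$

The batch size may depend on the past. The real numbers $\mu_k,\omega_{k,i}$ may depend on the residuals of the current batch at $\theta_k$, on everything before this batch, on independent randomness, and on $P$ and $\tilde P$ themselves. The scalar $\lambda_k\ne0$ may also depend on the whole current batch, and must ensure $\theta_{k+1}\in\Theta$. Algorithm 1 of Zhai et al., run with projected gradient steps, has this form.

In both models, a sample is judged by its loss at a single parameter.

## 3 Outliers Can Hide the Signal

For $b\in(0,1]$, let $P_{\rm null}$ be the law under which $X\sim N(0,I_d)$ and, independently,

$$Y\sim(1-\epsilon)N(0,1+b^2)+\epsilon\,\mathrm{Cauchy}.$$

**Theorem 1.** *There is an absolute constant $C_0\ge8$ with the following property. For every $\epsilon\in(0,1)$, $b\in(0,1]$ and unit vector $u$, there is an outlier distribution $\tilde P$ such that the loss oracles of $(1-\epsilon)P_{bu}+\epsilon\tilde P$ and $P_{\rm null}$ give the same answer at every $\theta\in\mathbb R^d$ with*

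$$|\langle u,\theta\rangle|\le\frac{\epsilon}{4C_0b}.$$

This slab contains all but a $2e^{-c\epsilon^2d}$ fraction of $\Theta$. On it, the DORO risk is a function of $|\theta|$ alone.

The construction views the residual of a sample as a line in the variable $\langle u,\theta\rangle$. If the heights of a random line at the two edges of a slab are independent Cauchy variables, then its height has the same Cauchy law everywhere in between. Such outliers reveal nothing about $u$ inside the slab. Their density also decays only polynomially, so it stays positive after a rapidly decaying correction is added. We choose the correction to cancel the clean signal exactly. The proofs of all results are in Appendix A.

## 4 Theoretical Analysis

We draw two consequences from the construction:

1. With polynomially many loss queries in $\Theta$, an outlier fraction of order $\sqrt{\log d/d}$ forces constant excess risk, and this order is sharp (Theorem 2).
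2. Sampling noise does not rescue loss-reweighted SGD once $\epsilon\gtrsim d^{-1/4}\sqrt{\log d}$ (Theorem 4).

### 4.1 Query Complexity

Let $\mathfrak M(Q,R)$ be the infimum over $(Q,R)$-algorithms of the supremum, over $\theta^*\in\Theta$ and $\tilde P$, of the expected excess risk in the Gaussian model.

**Theorem 2.** *Let $0<\epsilon<1/2$, $Q\ge2$ and $R\ge1$. Then*

$$\mathfrak M(Q,R)\ge c\gamma\min\Big\{1,\ \epsilon^2\Big(1+\frac{d}{R^2\log Q}\Big)\Big\}.$$

*If $Q\ge25d^2$, then*

$$\mathfrak M(Q,1)\le C\gamma\min\Big\{1,\ \epsilon^2\Big(1+\frac{d}{\log Q}\Big)\Big\}.$$

Thus for small fixed $\epsilon$, matching the guarantee of the DORO minimizer takes $e^{\Omega(d)}$ queries in $\Theta$. Under moment assumptions alone, we obtain a direct strengthening of the lower bound of Zhai et al. for these algorithms.

**Corollary 3.** *Let $p>\beta_*$, $\sigma>0$, $0<\epsilon<1/2$ and $2\le Q\le e^{cd}$. For every $(Q,1)$-algorithm there is a least squares instance $(P,\tilde P)$ with $\sup_{\theta\in\Theta}\mathbb E_P[\ell(\theta;Z)^p]\le\sigma^p$ on which the expected excess risk is at least*

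$$\Omega_{p,\rho}(1)\,\sigma\,\min\Big\{1,\ \epsilon\sqrt{d/\log Q}\Big\}^{1/\beta_*-1/p}.$$

### 4.2 Finite Batches

An oracle bound does not by itself cover a stochastic algorithm, because one large outlier in a batch might point along $u$. We therefore add to each outlier isotropic noise that grows with its size, in a way that preserves the cancellation.

**Theorem 4.** *Let $d\ge2$, $0<\epsilon<1/2$ and $\epsilon^2\sqrt d\ge C\log d$. For every unit vector $u$ there is an outlier distribution such that the following holds when $P=P_u$. Consider any loss-reweighted SGD with $|\langle u,\theta_0\rangle|\le c\epsilon|\theta_0|$ that uses at most $\exp(c\epsilon^2\sqrt d)$ samples. With probability at least $1-\exp(-c\epsilon^2\sqrt d)$, every convex combination $\theta$ of its iterates satisfies*

$$\mathcal E(\theta)\ge0.9\,\gamma.$$

For comparison, the output $\theta=0$ has excess risk $\gamma$. The condition on $\theta_0$ holds for $\theta_0=0$, and with high probability for a rotation-invariant initialization. The theorem covers all checkpoints and lets the weights depend on $u$. Hence neither model selection nor tuning on a clean, domain-aware validation set can help.

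### 4.3 The Role of the Radius

The radius cannot be removed from Theorem 2.

**Proposition 5.** *In the Gaussian model with $0<\epsilon<1/2$, there are $Q,R\le(d/\epsilon)^C$ such that $\mathfrak M(Q,R)\le C\gamma\epsilon$. The algorithm uses only the law of the loss at each query.*

This algorithm evaluates models with very large loss in order to simulate a covariate filter. For small $\epsilon$, Theorem 2 shows that any loss-oracle algorithm with this error needs $R\gtrsim\sqrt{\epsilon d/\log Q}$.

## 5 Discussion

In the two models studied here, no change of the weighting rule gives the DORO algorithm the guarantee of the DORO minimizer. Such a guarantee needs a further ingredient, such as inspecting individual gradients or covariates, following one sample across several parameters, or leaving the bounded domain. Our lower bounds do not apply to those methods, and Theorem 4 does not cover momentum or adaptive preconditioning. Our outliers have corrupted, heavy-tailed covariates, as the contamination model of DORO permits.

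Two quantitative questions remain open. We do not know whether $d^{-1/4}$ in Theorem 4 can be lowered to $d^{-1/2}$, or whether Corollary 3 is tight.

## A Proofs

### A.1 Two Key Technical Lemmas

Let $C_1,C_2$ be standard Cauchy variables and let $e$ be uniform on the unit circle, all independent. Let $f$ be the density on $\mathbb R\times\mathbb R^2$ of

$$Y=\tfrac12(C_1+C_2),\qquad A=\tfrac12(C_1-C_2)\,e.$$

For $z\in\mathbb R^2$, write $T_z=Y-\langle A,z\rangle$.

**Lemma 6.** *We have $f(y,A)\ge c(1+|y|+|A|)^{-5}$. Moreover, under $f$ and for $|z|\le1/2$:*

1. *$T_z$ is standard Cauchy.*
2. *The measure $\mathbb E[|A|^2;T_z\in d\tau]$ has density at most $1$.*
3. *$\mathbb E[A\mid T_z]=0$.*
4. *The measure $\mathbb P(|A|\le|T_z|/3,\ T_z\in d\tau)$ has density at most $C|\tau|^{-3}$.*

*Proof.* The pair $(Y,a)$, where $a=(C_1-C_2)/2$, has density

$$f_0(y,a)=\frac{2}{\pi^2(1+(y+a)^2)(1+(y-a)^2)}.$$

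Hence $f(y,A)=f_0(y,|A|)/(\pi|A|)$, which gives the lower bound.

Condition on $e$ and put $h=\langle e,z\rangle\in[-\frac12,\frac12]$. Then $T_z=\frac{1-h}2C_1+\frac{1+h}2C_2$ is standard Cauchy, which is item 1.

The density of $(T_z,a)$ is $2/(\pi^2(1+U^2)(1+V^2))$, where $U=\tau+(1+h)a$ and $V=\tau-(1-h)a$. Since $a^2\le(U^2+V^2)/2$, the density in item 2 is at most

$$\frac1{\pi^2}\int\Big(\frac1{1+U^2}+\frac1{1+V^2}\Big)da=\frac1\pi\Big(\frac1{1+h}+\frac1{1-h}\Big)<1.$$

If $|a|\le|\tau|/3$, then $|U|,|V|\ge|\tau|/2$, which gives item 4.

Finally, let $\psi$ be smooth with compact support, and let $\Psi'=\psi$. By item 1, $\mathbb E\Psi(T_z)$ is constant in $z$. By item 2, $A\psi(T_z)$ is bounded in $L^2$ uniformly in $z$, so we may differentiate under the expectation. This gives $\mathbb E[A\psi(T_z)]=0$, which is item 3. ∎

The second lemma supplies the correction. We identify $z\in\mathbb R^2$ with $z_1+iz_2$ when it appears as a scalar.

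**Lemma 7.** *There is an absolute $C_0\ge8$ such that for all $v\in[1,2]$ and $0<\delta\le1/8$ there is a real function $\nu$ on $\mathbb R\times\mathbb R^2$ with $\int\nu=0$,*

$$|\nu(y,A)|\le C\delta(1+|y|+|A|)^{-5}\le\tfrac12C_0\delta f(y,A),$$

*and, for all $t\in\mathbb R$ and $|z|\le1/2$,*

$$\int e^{it(y-\langle A,z\rangle)}\nu=e^{-vt^2/2}\big(1-\operatorname{Re}e^{\delta t^2z}\big), \tag{3}$$

$$\int A_1e^{it(y-\langle A,z\rangle)}\nu=-i\delta t\,e^{-vt^2/2}\operatorname{Re}e^{\delta t^2z}. \tag{4}$$

*Proof.* Fix a smooth radial function $\chi$ on $\mathbb R^2$ that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. Define

$$F(t,s)=e^{-vt^2/2}\big(1-e^{\delta ts_1}\cos(\delta ts_2)\big)\,\chi\big(s/\sqrt{1+t^2}\big).$$

On its support, $|s|\le2\sqrt{1+t^2}$ and $|\delta ts_1|\le(1+t^2)/4$. The middle factor equals $-\operatorname{Re}\int_0^\delta t(s_1+is_2)e^{ht(s_1+is_2)}dh$. Consequently each partial derivative of $F$ is at most a constant, depending only on its order, times $\delta e^{-t^2/8}$. So $F$ is a Schwartz function, and its derivatives of order at most $5$ have $L^1$ norm at most $C\delta$.

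By Fourier inversion, $F(t,s)=\int e^{i(ty-\langle s,A\rangle)}\nu$ for a Schwartz function $\nu$ satisfying the first bound. The second bound follows from Lemma 6. The function $\nu$ is real because $F$ is real and even, and $\int\nu=F(0,0)=0$. The cutoff equals $1$ near $s=tz$, so evaluating $F$ and $i\partial_{s_1}F$ there gives (3) and (4). ∎

### A.2 Proof of Theorem 1

Set

$$v=1+b^2,\qquad\delta=\epsilon/C_0,\qquad w=\delta/b,\qquad\tilde f=f+\tfrac{1-\epsilon}{\epsilon}\,\nu.$$

By Lemma 7, $\tilde f$ is a probability density with $\tilde f\le\frac32f$. For $\kappa\ge0$, define $\tilde P_\kappa$ by drawing $(Y,A)\sim\tilde f$ and independent $\xi,\zeta_1,\zeta_2\sim N(0,I_d)$, and setting

$$X=\xi+\frac{A_1}{w}\,u+\kappa(A_1\zeta_1+A_2\zeta_2). \tag{5}$$

Let $P^\theta$ be $(1-\epsilon)P_{bu}+\epsilon\tilde P_\kappa$, except that $(\zeta_1,\zeta_2)$ is drawn conditionally on

$$\kappa^2\big(\langle\zeta_1,\theta\rangle^2+\langle\zeta_2,\theta\rangle^2\big)\le1/16. \tag{6}$$

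For $\kappa=0$ this conditioning is void, so the next lemma contains Theorem 1.

**Lemma 8.** *Suppose $x=\langle u,\theta\rangle$ satisfies $|x|\le w/4$. Then $r_\theta$ has the same law under $P^\theta$ and $P_{\rm null}$. Under $P^\theta$, the vector $\mathbb E[X\mid r_\theta]$ exists and is a multiple of $\theta$. If $\kappa=0$, it is the same function of $r_\theta$ as under $P_{\rm null}$.*

*Proof.* The residual of an outlier is $T_z-\langle\xi,\theta\rangle$, where

$$z=\big(x/w+\kappa\langle\zeta_1,\theta\rangle,\ \kappa\langle\zeta_2,\theta\rangle\big).$$

By (6), $|z|\le1/2$. The law of $z$ is invariant under rotations about $(x/w,0)$. The mean value property of harmonic functions therefore gives

$$\mathbb E\operatorname{Re}e^{\delta t^2z}=e^{bt^2x}. \tag{7}$$

The clean residual has characteristic function $\phi(t)=e^{-t^2(v-2bx+|\theta|^2)/2}$. Recall that $\epsilon\tilde f=\epsilon f+(1-\epsilon)\nu$. By Lemma 6(1), (3) and (7),

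$$\mathbb Ee^{itr_\theta}=(1-\epsilon)\phi(t)+\epsilon e^{-|t|-t^2|\theta|^2/2}+(1-\epsilon)\big(e^{-t^2(v+|\theta|^2)/2}-\phi(t)\big).$$

The terms containing $\phi$ cancel, leaving the characteristic function under $P_{\rm null}$.

The conditional mean exists by Lemma 6(2). We split the vector measure $\mathbb E[X;r_\theta\in d\tau]$ into four parts.

- The clean samples contribute a measure with Fourier transform $(1-\epsilon)\,it(bu-\theta)\phi(t)$.
- The term $\xi$ in (5) contributes $-it\theta\,\mathbb E[e^{itr_\theta};\text{outlier}]$.
- For the term $A_1u/w$, the part coming from $f$ vanishes by Lemma 6(3). By (4) and (7), the part coming from $\nu$ contributes $-(1-\epsilon)\,itbu\,\phi(t)$.
- The last term of (5) contributes a multiple of $\theta$, since the components of $\zeta_1,\zeta_2$ orthogonal to $\theta$ are centered and independent of $(A,r_\theta)$. It vanishes if $\kappa=0$.

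The first three parts sum to $-it\theta\,\mathbb Ee^{itr_\theta}$. This is also the transform under $P_{\rm null}$. ∎

### A.3 Proof of Theorem 2

**Lower bound.** Put $w_0=4R\sqrt{2\log(8Q)/d}$ and $b=\min\{1,\epsilon/(C_0w_0)\}$. Draw $u$ uniformly from the sphere and use the instance of Theorem 1. Its slab contains $\{|\langle u,\theta\rangle|\le w_0/4\}$.

Run the algorithm, with the same random seed, on $P_{\rm null}$. The resulting queries and output $\hat\theta$ are independent of $u$. Each query $\theta$ lies outside the slab with probability at most

$$2\exp\big(-dw_0^2/(32R^2)\big)=1/(4Q).$$

Also, $\langle u,\hat\theta\rangle\le0$ with probability at least $1/2$. So with probability at least $1/4$, all queries lie in the slab and $|\hat\theta-bu|\ge b$. On this event the run on the true instance is identical, by induction on the queries. By (1), the expected excess risk is at least $\gamma b^2/4$ for some $u$.

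The term $\epsilon^2$ follows from the usual two-point argument (Chen et al., 2018). By Pinsker's inequality, the models with $\theta^*=\pm(\epsilon/2)u$ have total variation distance at most $\epsilon/2$. They therefore have a common $\epsilon$-contamination, on which every output has average squared error at least $\epsilon^2/4$.

**Upper bound.** For $\theta\in\Theta$, let $S(\theta)=1+|\theta-\theta^*|^2\in[1,5]$. The number $P_{\rm train}(\ell(\theta;Z)\le1)$ is within $\epsilon$ of $\mathbb P(S(\theta)G^2\le1)$. The derivative of $S\mapsto\mathbb P(SG^2\le1)$ is bounded away from zero on $[1,5]$, so one query determines $S(\theta)$ within $C\epsilon$. Two queries then determine $\langle\theta,\theta^*\rangle=(S(-\theta)-S(\theta))/4$ within $C\epsilon$.

Let $k=\min\{d,\lfloor\frac12\log_5Q\rfloor\}\ge1$, and split the coordinates into $\lceil d/k\rceil$ blocks of size at most $k$. In each block, estimate $\langle\theta,\theta^*\rangle$ on a $\frac12$-net of the unit sphere with at most $5^k$ points. This uses at most $2d5^k\le2d\sqrt Q\le Q$ queries.

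Choose in each block any vector that agrees with these estimates within $C\epsilon$. It is within $4C\epsilon$ of the corresponding block of $\theta^*$. Concatenating the blocks and projecting onto $\Theta$ gives squared error at most $\min\{4,\,16C^2\epsilon^2\lceil d/k\rceil\}$. ∎

### A.4 Proof of Corollary 3

Take $w_0$ as above with $R=1$. The assumption on $Q$ gives $C_0w_0\le1/2$. Set

$$m=\min\Big\{1,\frac{\epsilon}{2C_0w_0}\Big\}\ge\epsilon,\qquad\epsilon'=\frac{\epsilon}{(1-\epsilon)m+\epsilon}\ge\frac{\epsilon}{2m}\ge C_0w_0.$$

A clean sample is $(0,0)$ with probability $1-m$, and is otherwise $a(X,Y)$ with $(X,Y)\sim P_u$. Here $a^2=\sigma m^{-1/p}/(5\|G^2\|_p)$, which ensures the moment bound. The outliers are $a$ times those of Theorem 1 with parameters $\epsilon'$ and $b=1$.

Apart from an atom at the origin, the training distribution is a scaled copy of the instance in Theorem 1. So the oracle answers do not depend on $u$ when $|\langle u,\theta\rangle|\le w_0/4$. As in A.3, $|\hat\theta-u|\ge1$ with probability at least $1/4$.

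By homogeneity, $\mathcal E(\theta)=a^2|\theta-u|^2\,\mathcal R[JG^2]$, where $J$ is an independent Bernoulli$(m)$ variable. The event $E=\{J=1,\ G^2\ge1\}$ has probability $m_0\in[0.3m,\frac12]$, and $\mathcal R[JG^2]\ge\mathcal R[1_E]$. For CVaR, $\mathcal R[1_E]\ge m_0$. For $\chi^2$-DRO, let $h=\min\{1,\sqrt{2\rho}\}$. The feasible density $1+h(1_E-m_0)/\sqrt{m_0}$ gives $\mathcal R[1_E]\ge h\sqrt{m_0}/2$. In both cases the expected excess risk is $\Omega_{p,\rho}(\sigma m^{1/\beta_*-1/p})$. ∎

### A.5 Proof of Theorem 4

Let $L=c_1\epsilon^2\sqrt d$, where $c_1$ is a small absolute constant fixed at the end. By the hypothesis, we may assume that $L$ exceeds $\log d$, $\log(1/\epsilon)$ and any given constant. Use the outliers $\tilde P_\kappa$ with

$$b=1,\qquad w=\epsilon/C_0,\qquad\kappa=(32L)^{-1/2}.$$

For $\theta\in\Theta$, condition (6) fails with probability at most $e^{-L}$. Give clean samples the value $A=0$.

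**Lemma 9.** *Let $\theta\in\Theta$, $|\langle u,\theta\rangle|\le w/4$ and $|e|=1$. Under $P^\theta$, for almost every $\tau$:*

1. *$|\mathbb E[X\mid r_\theta=\tau]|\le C/w$.*
2. *$\mathbb E[\langle e,X\rangle^2\mid r_\theta=\tau]\le C(1+\tau^2)/w^2$.*
3. *$\mathbb P\big(L+|A|^2\ge c(1+\tau^2)\mid r_\theta=\tau\big)\ge1/2$.*

*Proof.* We repeatedly use $1+\tau^2\le2(1+(\tau+g)^2)(1+g^2)$ to integrate out $g=\langle\xi,\theta\rangle$. By Lemma 8, the density of $r_\theta$ is at least $c\epsilon/(1+\tau^2)$. We bound the densities of the numerators and divide by this quantity.

For a clean sample, the density of $r_\theta$ is at most $e^{-\tau^2/10}$. Given $r_\theta=\tau$, the vector $X$ is Gaussian, with mean of norm at most $|\tau|$ and covariance at most $I$. Clean samples thus contribute at most $C/\epsilon$ to item 1 and at most $1+\tau^2$ to item 2.

For an outlier, write $\langle e,X\rangle=\langle e,\xi\rangle+\langle A,B\rangle$. Here $B\in\mathbb R^2$ is a function of $(\zeta_1,\zeta_2)$ with $\mathbb E|B|^2\le C/w^2$. Given $(\xi,\zeta_1,\zeta_2)$, the density of $T_z$ is at most $C/(1+\tau^2)$. So $\langle e,\xi\rangle$ contributes at most $C$ to items 1 and 2. By Lemma 6(2), the numerator for $\langle A,B\rangle^2$ is at most $C\epsilon/w^2$. This proves item 2.

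In the mean of $\langle A,B\rangle$, the part coming from $f$ vanishes by Lemma 6(3). For the part coming from $\nu$, Lemma 7 gives

$$\int|A|\,|\nu(\tau+\langle A,z\rangle,A)|\,dA\le\frac{C\delta}{1+\tau^2}.$$

This part therefore contributes at most $C\,\mathbb E|B|\le C/w$. Since $e$ is arbitrary, item 1 follows.

Item 3 is immediate if $\tau^2\le100L$. Otherwise, consider the samples with $|A|\le|\tau|/6$. The clean ones have residual density at most $e^{-\tau^2/10}$. Outliers with $|g|>|\tau|/2$ have residual density at most $C\epsilon e^{-\tau^2/8}$. The remaining ones have $|T_z|\ge|\tau|/2$, so their residual density is at most $C\epsilon|\tau|^{-3}$ by Lemma 6(4). Since $L\ge\log(1/\epsilon)$ and $L$ is large, the total is at most half the density of $r_\theta$. ∎

We also need a variant of the self-normalized inequality of Bercu and Touati (2008), in which the predictable variance does not appear.

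**Lemma 10.** *Suppose $\mathbb ED=0$, $\mathbb ED^2\le m^2$, $K\ge D^2$ and $\mathbb P(K\ge m^2)\ge1/2$. Then $\mathbb E\exp(hD-9h^2K)\le1$ for every real $h$.*

*Proof.* Put $y=hD$ and $a=h^2m^2$. For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$, and the right side is at least $1/2$. Hence

$$e^{y-9h^2K}\le(1+y+y^2/2)\,e^{-8h^2K}\le1+y+y^2/2-\tfrac12\big(1-e^{-8h^2K}\big).$$

The expectation is at most $1+a/2-(1-e^{-8a})/4$, which is at most $1$ when $a\le1/4$.

Suppose $a>1/4$. The exponent is at most $\sqrt{h^2K}-9h^2K$. This is always at most $1/36$, and it is at most $-7/4$ when $K\ge m^2$. Finally, $(e^{1/36}+e^{-7/4})/2<1$. ∎

**Step 1: Coupling.** Let the total number of samples be at most $N=e^{L/2}$. Stop the algorithm when $|\langle u,\theta_k\rangle|$ first exceeds $w/4$. Before that time, draw batch $k$ from $P^{\theta_k}$ instead of $P_{\rm train}$. This changes the law of the stopped run by at most $Ne^{-L}$ in total variation.

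Let $\mathcal G_k$ be generated by the past, the independent randomness used at step $k$, and the residuals $r_{k,i}$ of batch $k$. Given $\mathcal G_k$, the samples in this batch are independent with laws $P^{\theta_k}(\cdot\mid r_{k,i})$.

**Step 2: Removing the radial drift.** Put $D_{k,i}=X_{k,i}-\mathbb E[X_{k,i}\mid\mathcal G_k]$. By Lemma 8, the update (2) can be written as

$$\theta_{k+1}=\lambda_k\Big(\mu_k'\theta_k+\sum_i\omega_{k,i}D_{k,i}\Big),$$

where $\mu_k'$ is $\mathcal G_k$-measurable. We maintain $\theta_k=\varrho_kW_k$ with $\varrho_k\neq0$, starting from $\varrho_0=1$. Let $e_k=W_k/|W_k|$, or $e_k=u$ if $W_k=0$.

- If $\mu_k'\ne0$, put $q_{k,i}=\omega_{k,i}/(\mu_k'\varrho_k)$ and $\varrho_{k+1}=\lambda_k\mu_k'\varrho_k$.
- If $\mu_k'=0$, *reset* $W_k$ to $0$ while keeping $e_k$, and put $q_{k,i}=\omega_{k,i}$ and $\varrho_{k+1}=\lambda_k$.

In both cases the $q_{k,i}$ are $\mathcal G_k$-measurable, $W_k=|W_k|e_k$, and

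$$W_{k+1}=W_k+\Delta_k,\qquad\Delta_k=\sum_iq_{k,i}D_{k,i}.$$

Define $s_{k,i}=1+\kappa^2|A_{k,i}|^2$ and $V_{j,n}=\sum_{j\le k<n}\sum_iq_{k,i}^2s_{k,i}$.

**Step 3: Fluctuations along $u$ and $e_k$.** We claim that, except with probability $CNLe^{-L}$,

$$\Big|\sum_{j\le k<n}\langle e_k',\Delta_k\rangle\Big|\le\frac{CL}{w}\sqrt{V_{j,n}}\qquad\text{for all }j<n, \tag{8}$$

both for $e_k'=u$ and for $e_k'=e_k$. Fix one choice, call the sum $M_{j,n}$, and set

$$K_{k,i}=\frac{C(L+|A_{k,i}|^2)}{w^2}+\langle e_k',D_{k,i}\rangle^2,\qquad\Sigma_{j,n}=\sum_{j\le k<n}\sum_iq_{k,i}^2K_{k,i}.$$

By Lemma 9(2,3), Lemma 10 applies to each sample conditionally on $\mathcal G_k$. Thus $\exp(hM_{j,n}-9h^2\Sigma_{j,n})$ is a supermartingale in $n$ for every $\mathcal G_j$-measurable $h$.

Let $\bar q_j=\max_i|q_{j,i}|$. For each $j$ with $\bar q_j>0$, apply Ville's inequality with $h=\pm2^{-l}\sqrt L/\bar q_j$ for $l=0,\dots,\lceil9L\rceil$. Except with probability $CNLe^{-L}$, all these choices satisfy

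$$hM_{j,n}\le9h^2\Sigma_{j,n}+L\qquad\text{for all }n. \tag{9}$$

The direction $e_k'$ is fixed before batch $k$ is drawn. So, except with probability $CNe^{-L}$, every $|A_{k,i}|$ is at most $e^L$, and the component along $e_k'$ of each Gaussian vector ($X$ for a clean sample; $\xi,\zeta_1,\zeta_2$ for an outlier) is at most $\sqrt{2L}$ in absolute value. With (5) and Lemma 9(1), this gives

$$1\le K_{k,i}\le CLs_{k,i}/w^2\le e^{4L}. \tag{10}$$

Now fix $j<n$ and let $\bar q=\max_{j\le k<n}\bar q_k$, which we may assume is positive. Let $j'$ be the first index in this range with $\bar q_{j'}\ge e^{-3L}\bar q$. By (10),

$$|M_{j,j'}|\le Ne^{-3L}\bar q\,e^{2L}\le\sqrt{\Sigma_{j,n}},\qquad\bar q_{j'}\le\sqrt{\Sigma_{j',n}}\le e^{6L}\bar q_{j'}.$$

Some admissible $l$ therefore has $2^l\bar q_{j'}\in[\sqrt{\Sigma_{j',n}},\,2\sqrt{\Sigma_{j',n}}]$. For this $l$, (9) gives $|M_{j',n}|\le11\sqrt{L\Sigma_{j',n}}$. Hence $|M_{j,n}|\le12\sqrt{L\Sigma_{j,n}}$, and (10) yields (8).

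**Step 4: Growth in the other directions.** Let $\Pi_k$ project onto the orthogonal complement of $\operatorname{span}(u,\theta_k)$. Condition on $\mathcal G_k$, on which samples are outliers, and on the $A_{k,i}$. The vectors $\Pi_kD_{k,i}=\Pi_kX_{k,i}$ are then independent with laws $N(0,s_{k,i}\Pi_k)$. By the lower tail bound for the $\chi^2$ distribution, except with probability $Ne^{-cd}$,

$$|\Pi_k\Delta_k|^2\ge\tfrac d2\,V_{k,k+1}\qquad\text{for all }k. \tag{11}$$

**Step 5: Conclusion.** Assume (8) and (11), and consider an iterate $\theta_n\neq0$ of the stopped run, with $n\ge1$ and $W_n$ taken before any reset at step $n$. Let $j<n$ be the last reset, or $j=0$ if there is none. Then $W_j\in\{0,\theta_0\}$, so $|\langle u,W_j\rangle|\le(w/8)|W_j|$ if the constant in the theorem is small enough. Write

$$V=V_{j,n},\qquad M=CL\sqrt V/w,\qquad H=\max_{j\le k\le n}|W_k|>0.$$

We have $\langle e_k,W_{k+1}\rangle=|W_k|+\langle e_k,\Delta_k\rangle$ and $|W_{k+1}|^2-\langle e_k,W_{k+1}\rangle^2\ge|\Pi_k\Delta_k|^2$. Therefore

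$$|W_{k+1}|\ge|W_k|+\langle e_k,\Delta_k\rangle+\frac{|\Pi_k\Delta_k|^2}{2H}.$$

Sum this inequality once from an index attaining $H$, and once from $j$. By (8) and (11),

$$|W_n|+M\ge\max\Big\{H,\frac{dV}{4H}\Big\}\ge\frac{\sqrt{dV}}2.$$

Since $L=c_1C_0^2w^2\sqrt d$, a small enough $c_1$ gives $M\le(w/100)\sqrt{dV}$. It follows that $M\le(w/49)|W_n|$. Using (8) with $e'_k=u$,

$$|\langle u,W_n\rangle|\le\tfrac w8H+M\le\tfrac w8(|W_n|+M)+M\le\tfrac w4|W_n|.$$

Thus $|\langle u,\theta_n\rangle|\le w/4$, and the run is never stopped. Every convex combination $\theta$ of the iterates then has $|\theta-u|^2\ge(1-w/4)^2\ge0.9$. The total failure probability is at most $CNLe^{-L}+Ne^{-cd}\le e^{-L/4}$, and (1) completes the proof. ∎

### A.6 Proof of Proposition 5

We implement the spectral filter (Diakonikolas et al., 2019a) with random Fourier features (Rahimi and Recht, 2007). We may assume that $\epsilon$ is small, since otherwise the output $0$ suffices.

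**Estimating weighted moments.** For $t\ne0$, the law of the loss at $s/t$ determines $\Phi(s,t)=\mathbb E\cos(\langle s,X\rangle-tY)$. Let $B\succeq(\epsilon/d)I$ with $\operatorname{tr}B\le2\epsilon$, and put $\omega_B=\exp(-X^\top BX/2-Y^2/2)$. For independent $s\sim N(0,B)$ and $t\sim N(0,1)$, Gaussian integration by parts gives

$$\mathbb E\omega_B=\mathbb E_{s,t}\Phi,\qquad\mathbb E[\omega_BXY]=\mathbb E_{s,t}[tB^{-1}s\,\Phi],$$

$$\mathbb E[\omega_BXX^\top]=\mathbb E_{s,t}[(B^{-1}-B^{-1}ss^\top B^{-1})\Phi].$$

The integrands have second moments polynomial in $d/\epsilon$, and $\mathbb P(|s/t|>R)\le C/R$. We use Monte Carlo averages, replacing the draws with $|s/t|>R$ by zero. With polynomial $R$ and polynomially many queries, all three quantities are estimated within $\epsilon$ in norm, except with probability $\epsilon/(d^2+1)$.

**Filtering.** Start with $B=(\epsilon/d)I$ and let $h=\epsilon/d^2$. While the estimate of $\mathbb E[\omega_BXX^\top]$ has a unit eigenvector $e$ with eigenvalue above $6$, add $hee^\top$ to $B$. Make at most $d^2$ such updates, so that $\operatorname{tr}B\le2\epsilon$ throughout.

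Suppose all estimates are accurate. Clean samples contribute at most $1$ to $\mathbb E[\omega_B\langle e,X\rangle^2]$, so at each update the outliers contribute at least $4$. Also, $\omega_B|X|^4\le3d^2/\epsilon^2$. By $1-e^{-y}\ge y-y^2/2$, each update lowers $\mathbb E[\omega_B;\text{outlier}]$ by at least

$$2h-\frac{3h^2d^2}{8\epsilon}\ge h.$$

This quantity is positive and initially at most $\epsilon$. So the loop ends after fewer than $d^2$ updates, with $\mathbb E[\omega_BXX^\top]\preceq7I$.

**Output.** By Cauchy–Schwarz and $Y^2\omega_B\le1$, the outliers contribute at most $\sqrt{7\epsilon}$ in norm to $\mathbb E[\omega_BXY]$. For clean samples, replacing $B$ by $0$ changes $\mathbb E\omega_B$ and $\mathbb E[\omega_BXY]$ by $O(\operatorname{tr}B)$. Evaluating the Gaussian integrals gives

$$\mathbb E\omega_B=(2+|\theta^*|^2)^{-1/2}+O(\epsilon),\qquad\mathbb E[\omega_BXY]=(2+|\theta^*|^2)^{-3/2}\theta^*+O(\sqrt\epsilon).$$

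Divide the estimate of the second quantity by the cube of the estimate of the first, and project onto $\Theta$. The squared error is $O(\epsilon)$ with probability at least $1-\epsilon$, and it is always at most $4$. ∎
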